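# Ledger Rules: Miss Counts Alone Allow No-Regret Learning Exactly When There Are Three or More Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Scheduling Algorithm (ASA) chooses among candidate queue waiting times by penalising each candidate for the misses it has caused. It keeps no record of how often a candidate was tried. We ask whether any rule can learn from so little. A *ledger rule* chooses its action distribution as a function of the number of misses suffered on each action, with no clock, play counts or other memory. We show that ASA's miss rate converges to the harmonic mean of the actions' miss rates, rather than to the smallest one. With two actions, every ledger rule has regret at least $T/8$ on some loss sequence. With three or more, a single ledger rule has regret $O(T/(\ln T)^{\alpha})$ on every fixed sequence of binary losses, for an absolute constant $\alpha>0$. The rule misses on purpose in order to store information in its own counts.

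## 1 INTRODUCTION

Scientific workflows run as sequences of stages, and on a shared supercomputer each stage may wait hours in a batch queue. Submitting the next stage early hides this wait, provided the user can estimate it. ASA, by Souza, Pelckmans, Ghoshal, Ramakrishnan and Tordsson [1], treats the estimate as a choice among $m$ actions. It samples one candidate, records loss 1 if that was not the best candidate and 0 otherwise, and applies exponential weights to the recorded losses.

ASA's state is unusually small. With a constant learning rate $\gamma$, its distribution at the end of each mini-batch is $p_a\propto e^{-\gamma L_a}$, where $L_a$ counts the misses on action $a$. An action with ten misses in ten trials looks the same as one with ten misses in a million. It is natural to ask whether another function of these counts would do better, or whether the counts are simply insufficient.

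In this paper we answer that question. With two actions the counts are insufficient, and ASA is already optimal in a precise long-run sense. With three or more they suffice, even against an arbitrary fixed loss sequence. The reason is geometric: lattice paths in the plane cannot cross without meeting, whereas in three dimensions they can.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Related Work

EXP3 [2] attains regret of order $\sqrt T$ by dividing each observed loss by the probability of the action played. Zimmert and Marinov [3] remove these importance weights, but keep a probability vector that depends on the order of past events. Bandit algorithms with little memory also exist [4], but they may overwrite that memory freely.

Rules based on counts are much older. Playing in proportion to accumulated *rewards* finds the best action in a stationary environment [5]. Play-the-winner urns [6] and linear reward-penalty automata [7] instead allocate roughly in inverse proportion to the failure rates. Our Theorem 1 places ASA in this second family.

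The closest impossibility result we know is by Schneider and Vodrahalli [8]. Under full information, a stationary learner that sees a bounded window of past losses must use their order to have low regret. A ledger rule also ignores order, but it has bandit feedback and can influence what gets recorded. We know of no earlier characterisation of what ledger rules can learn.

Our construction borrows several ideas: actions as external memory [9], rewriting a medium whose cells only increase [10], routing a graph in three dimensions [11], Morris counters [12], following a perturbed leader [13], and choosing a time scale at random [14].

### 2.2 Ledger Rules

At step $t$ the learner plays $A_t\in\{1,\dots,m\}$ against a loss vector $\ell_t\in\{0,1\}^m$. Action $a$ *loses* if $\ell_t(a)=1$, and it *misses* if it loses and is played. The *ledger* $L\in\mathbb N^m$ starts at zero and counts the misses on each action. We write $|L|=\sum_aL_a$, and $e_a$ for the unit vectors.

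A **ledger rule** is a function $f$ from $\mathbb N^m$ to distributions on actions. At each step it draws $A_t$ from $f(L)$ with fresh randomness.

### 2.3 Challenge: Memory Without Storage

A ledger rule faces three obstacles. First, it can store something only by missing. Second, it cannot keep a private random seed, and the loss sequence largely controls which misses occur. Third, storing may take arbitrarily long, because the action that must miss may not lose for many steps. The other actions go unobserved meanwhile.

## 3 THE LEDGER ARCHITECTURE

In this section $m\ge3$. We describe a layer that runs finite programs on the ledger, and then the program that learns.

### 3.1 Architecture

A **program** has an integer $B$ and a finite set $S$ of states, one of them initial. Each state $s$ has the following data.

- An *anchor* action $a(s)$.
- A set $Y_s\ni0$ of *tallies* $y\in\{0,\dots,B-1\}^m$ with $y_{a(s)}=0$. The tally counts the non-anchor misses since $s$ was entered.
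- A set $X_s\subseteq Y_s\setminus\{0\}$ of *exits*. Each exit $y$ names a next state and an *exit action* $b\ne a(s)$ such that $y+ke_b\notin Y_s$ for all $k\ge1$.
- For each other tally $y$, an action distribution, which may depend on $L$. Every non-anchor $b$ in its support must satisfy $y+e_b\in Y_s$.

When the tally reaches an exit, the program enters the next state with tally $0$.

**Lemma 1.** *Let $Q\ge|S|+\sum_s|X_s|$ and $P=BQ$. There is a ledger rule that runs the program from any ledger whose entries are divisible by $P$, except that each change of state is carried out by a* transfer*: a period of deterministic play with fewer than $2mP$ misses. If two successive transfers enter different states, every action misses between their ends.*

### 3.2 Algorithm

Fix a large horizon $T$. The program uses two kinds of state.

**Coins.** Let $I=\lceil\log_2T\rceil$, $q_i=2^{-i-1}$ for $i<I$, and $q_I=0$. A coin has anchor 3, which it never plays. Its tallies are the miss counts $(i,j)$ of actions 1 and 2, with $i,j\le I$ and $\min(i,j)\le1$.

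- At $(i,0)$, play 1 with probability $q_i$, and otherwise 2.
- At $(0,j)$, play 2 with probability $q_j$, and otherwise 1.
- At $(1,1)$, play 1.

The remaining tallies are exits, whose exit action is the one with count 1. The coin returns the parity of $i+j$, and the next state records it.

**Lemma 2.** *There is an absolute $c\in(0,1)$ such that, for every loss sequence, starting step and bit, the coin returns that bit by step $T$ with probability at most $1-c$.*

**Scheduling states.** These store a scale $k$, a seed $z$, counters $n\in\mathbb N^m$ and bits $u\in\{0,1\}^m$. Action $a$ is *due* if $\lfloor L_a/W\rfloor\not\equiv u_a\pmod 2$. The integers $d,d',D,N,W_k$ are fixed in Appendix C.

**Algorithm 1**

1. Toss $d'$ coins to obtain $k\in\{0,\dots,2^{d'}-1\}$. Set $W=W_k$ and $u=0$.
2. Repeat lines 3–7 forever. Each pass is an *epoch*.
3. Toss $d$ coins to obtain $z\in\{0,\dots,2^d-1\}$. Set $n=0$.
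4. Repeat lines 5–7 $N$ times, using one scheduling state each time.
5. Take as anchor the first action $a$ minimising $n_a+20azD$.
6. While $a$ is not due and no other action has missed, *listen*: play each $b\neq a$ with probability $1/W$, and $a$ otherwise.
7. If some $b\ne a$ missed, add 1 to $n_b$ (a *probe*). Otherwise add 1 to $n_a$ and flip $u_a$ (a *tick*).

Thus $Wn_b$ estimates the loss of $b$ in the epoch, and line 5 follows a perturbed leader.

To express line 7 through exits, let $b_1,b_2$ be the first two non-anchor actions. At tally $0$ with the anchor due, play $b_1$. At tally $e_b$, play $b_2$ if the anchor is due and $b=b_1$, and otherwise play $b$. The exits are $2e_b$, a probe with exit action $b$, and $e_{b_1}+e_{b_2}$, a tick with exit action $b_1$. The anchor is not played in these extra steps, so whether it is due does not change.

## 4 EVALUATION

Our evaluation is analytical. All proofs are in the appendices.

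### 4.1 Metrics

For a loss sequence fixed in advance, the *regret* is
$$\mathbb E\sum_{t\le T}\ell_t(A_t)-\min_a\sum_{t\le T}\ell_t(a).$$
For i.i.d. loss vectors with means $\mu_a$, the *pseudo-regret* is $\mathbb E\sum_{t\le T}\mu_{A_t}-T\min_a\mu_a$. The harmonic mean of the miss rates is $h=m/\sum_a\mu_a^{-1}$.

### 4.2 Convergence of ASA

On binary losses, Algorithm 1 of [1] starts from the uniform distribution and ends a mini-batch when some action has missed twice in it. After mini-batch $k$, it multiplies the weight of each action by $e^{-\gamma_k}$ for each of its misses in that mini-batch.

**Theorem 1.** *Let the losses be i.i.d. with all $\mu_a>0$. Let $\gamma_k$ be non-increasing with $k\gamma_k/\ln k\to\infty$. Almost surely, ASA plays $a$ with limiting frequency $\mu_a^{-1}/\sum_b\mu_b^{-1}$, and its miss rate tends to $h$.*

For example, take $m=53$, as in [1]. Suppose one candidate is correct 90% of the time and a second the remaining 10%. Then ASA is correct about 14.7% of the time. This concerns the algorithm as printed, rather than the tuned variant used in the experiments of [1].

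The regret bound stated in [1] does not exclude this outcome. It contains four times the number of mini-batches, and a mini-batch holds at most $m+1$ misses. That term therefore grows linearly with the loss.

### 4.3 Two Actions

**Theorem 2.** *Let $m=2$ and $0<\mu<\nu\le1$. Run any ledger rule in i.i.d. environments with means $(\mu,\nu)$ and $(\nu,\mu)$.*

1. *For every $T$, the two pseudo-regrets sum to at least $\mu(1-\mu/\nu)T$.*
2. *For every $n$, the two expected times of the $n$-th miss sum to at most $2n/h$.*

Taking $(\mu,\nu)=(1/2,1)$ and averaging, some fixed sequence has regret at least $T/8$, even if the rule is designed for $T$. Taking $(1/3,2/3)$ gives $T/12$ for the loss of [1], in which exactly one action is correct at each step. By Theorem 1, ASA's time to its $n$-th miss is asymptotic to $n/h$ in both environments, matching part 2.

### 4.4 Three or More Actions

**Theorem 3.** *There is an absolute $\alpha>0$ with the following property. For every $m\ge3$ there are a ledger rule and a constant $C_m$ such that, for every $T\ge2$ and every fixed sequence of binary losses, the regret is at most $C_mT/(\ln T)^\alpha$.*

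Hence **a ledger rule with sublinear regret exists for $m\ge2$ actions if and only if $m\ge3$.** Stationary environments allow a much better rate.

**Theorem 4.** *Let $m\ge3$ and $n\ge2$. Some ledger rule has pseudo-regret at most $O(m^4n)+mTe^{-n\Delta^2/8}$ in every i.i.d. environment whose best action is better than all others by at least $\Delta$.*

Choosing $n=\lceil8\Delta^{-2}\ln T\rceil$ gives $O(m^4\Delta^{-2}\ln T)$.

## 5 DISCUSSION

Adding an action can turn an unlearnable problem into a learnable one, even if the new action always loses. Such an action is useless to play, but its count can hold information while the other two move.

The positive results describe what the counts can support. They are not a practical replacement for ASA, since a scheduler that can store play counts should store them. The rate in Theorem 3 is slow and its constants are large, and we do not claim that either is optimal. The proof also needs the loss sequence to be fixed in advance. We do not know whether sublinear regret is possible against an adversary who watches the ledger.

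## 6 CONCLUSIONS

ASA equalises the misses of its candidates, so it converges to their harmonic mean. With two candidates, no function of the miss counts avoids linear regret. With three, the counts can serve as a general finite memory, and sublinear regret is attainable on every loss sequence. The optimal rate and the case of adaptive adversaries remain open.

## A LIMITS OF ASA AND OF TWO ACTIONS

**Proof of Theorem 1.** Let $g_n$ be the learning rate of the mini-batch containing the $n$-th miss. It is known before that miss, is non-increasing, and satisfies $\gamma_n\le g_n\le\gamma_1$. Fix $a\ne b$ and put
$$\theta_n=\sum_{i\le n}g_i\big(\mathbf 1[\text{miss }i\text{ is on }a]-\mathbf 1[\text{miss }i\text{ is on }b]\big).$$
An unfinished mini-batch has at most one miss per action. Thus the conditional probabilities $\pi_a,\pi_b$ that miss $n+1$ falls on $a$ or $b$ satisfy
$$\pi_a/\pi_b\le(\mu_a/\mu_b)e^{\gamma_1-\theta_n}.$$
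When $\theta_n\ge\kappa:=2\gamma_1+|\ln(\mu_a/\mu_b)|$, this ratio is at most $e^{-\gamma_1}$. Then, with $g=g_{n+1}$,
$$\mathbb E[e^{\theta_{n+1}-\theta_n}\mid\text{past}]-1=(1-e^{-g})(\pi_ae^g-\pi_b)\le0.$$

So $e^{\theta_n}$ is a supermartingale during each excursion of $\theta$ above $\kappa$, and each excursion starts at height at most $\kappa+\gamma_1$. The maximal inequality and a union bound over starting times give
$$\Pr(\theta_n>\kappa+\gamma_1+3\ln n)\le n^{-2}.$$
By Borel–Cantelli and symmetry, $|\theta_n|=O(\ln n)$ almost surely. Summation by parts shows that after $n$ misses
$$|L_a-L_b|\le2\max_{i\le n}|\theta_i|/g_n=o(n).$$
Hence $L_a\sim n/m$ for every $a$. By the strong law, $a$ has been played $(1+o(1))n/(m\mu_a)$ times. Both claims follow. ∎

**Proof of Theorem 2.** Let $X(n)$ and $X'(n)$ be the ledgers after $n$ misses in the two environments. Suppose the rule plays action 1 with probability $p$ at some ledger. The next miss is on action 1 with respective probabilities
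$$\frac{p\mu}{p\mu+(1-p)\nu}\ \le\ \frac{p\nu}{p\nu+(1-p)\mu}.$$
Drive both chains by the same uniform variables. They cannot exchange order without meeting, and when they meet the inequality preserves their order. Hence $X_1(n)\le X_1'(n)$ for all $n$. The total number of misses on the worse action therefore satisfies
$$w(n):=X_2(n)+X_1'(n)\ge n.$$

The wait for the next miss is geometric with parameter at least $\mu$, and is independent of which action misses. Couple the waits so that in both runs they are bounded by one i.i.d. geometric sequence with parameter $\mu$. By step $T$ both runs then have at least $F$ misses, where $F\sim\mathrm{Bin}(T,\mu)$. Together they have at least $w(F)\ge F$ misses on the worse action. They therefore play it at least $\mu T/\nu$ times in expectation, at cost $\nu-\mu$ each. This proves part 1.

By Wald's identity, the expected times of the $n$-th miss sum to
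$$\frac{2n-\mathbb Ew(n)}{\mu}+\frac{\mathbb Ew(n)}{\nu}\le\frac n\mu+\frac n\nu=\frac{2n}h.\qquad∎$$

## B PROGRAMS AND COINS

**Proof of Lemma 1.** Give distinct labels in $\{0,\dots,Q-1\}$ to the states and to the *transitions* $\tau=(s,y)$, $y\in X_s$. The initial state gets label 0. Work with the ledger modulo $P$, and say that an action with residue $r\in[0,P)$ has label $\lfloor r/B\rfloor$.

*Regions.* The region $R_s$ consists of the points $x$ such that, for some $y\in Y_s$,
$$x_b=Bs+y_b\quad\text{for all }b\ne a(s).$$
Such a point determines $y$. Different regions are disjoint, since some action is the anchor of neither state and its label identifies the state.

On $R_s$, follow the program if $y$ is not an exit. If it is, put $\tau=(s,y)$ and play the anchor until its residue is $B\tau$. Then follow the route below.

*Routes.* Let $\tau$ lead from $s$ to $s'$. To *raise* an action to a residue is to play it until it first has that residue. The route has two legs.

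1. With $a(s)$ fixed at $B\tau$, raise the other actions to $B\tau$ one at a time, starting with the exit action.
2. With $a(s')$ fixed at $B\tau$, raise the other actions to $Bs'$ one at a time.

The route ends in $R_{s'}$ with tally $0$. Put $\sigma=s$ on the first leg and $\sigma=s'$ on the second. Every point of the route has this property:

> $(*)$ Action $a(\sigma)$ has label $\tau$, and every action except the one being raised has label $\tau$ or $\sigma$.

*Different routes are disjoint.* Suppose the routes of $\tau\ne\tau'$ share a point, with associated states $\sigma,\sigma'$. Since $m\ge3$, some action is being raised on neither route. Its label lies in $\{\tau,\sigma\}\cap\{\tau',\sigma'\}$, so $\sigma=\sigma'$. Then $a(\sigma)$ has both labels $\tau$ and $\tau'$, a contradiction.

*Routes meet regions only at their ends.* Suppose a route point lies in $R_r$. Some action is neither being raised nor equal to $a(r)$, so $(*)$ gives $r=\sigma$. On the first leg, the point leaves $R_s$ at the first move and does not return: the exit action passes only through tallies $y+ke_b\notin Y_s$ and labels other than $s$. On the second leg, all actions other than $a(s')$ have label $s'$ only at the final point.

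A route may visit one of its own points more than once. There, prescribe the move made on its last visit, which only shortens it. Define the rule arbitrarily at all unused points. It is now a well-defined function of $L$, and each transfer has fewer than $2mP$ misses.

At the end of a transfer $\tau$ into $s'$, all labels lie in $\{\tau,s'\}$. For transfers into different states these sets are disjoint, so every count must have changed between their ends. ∎

**Proof of Lemma 2.** Let $Z_0\in\{2,3\}$, and let $Z_r$ be the chain that moves from $i$ to $i+1$ with probability $q_i$ and otherwise stays. We claim that, for $1\le r\le T$, each parity of $Z_r$ has probability at least an absolute $c'>0$.

For $r<128$, consider the outcomes $Z_0$ and $Z_0+1$. Otherwise choose $n$ with $2^{n+3}\le r<2^{n+4}$, and let $v\in\{n,n+1\}$. Then $4\le v<I$, and the expected time to reach $v$ is less than $2^{v+1}\le r/2$. So $v$ is reached by time $r$ with probability at least $1/2$. The chain then stays there through time $r$ with probability at least $(1-2^{-v-1})^r\ge4^{-8}$. This proves the claim.

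Now suppose the tally is $(i,0)$ with $i\in\{2,3\}$. Let $r$ count the losses of action 1 strictly before the next loss of action 2, or up to $T$ if there is none. After them the tally is distributed as $(Z_r,0)$ with $Z_0=i$. At that next loss the coin exits at $(Z_r,1)$ with probability at least $1/2$. If there is no such loss, it returns nothing.

Let $t^*$ be the first step at which action 1 or 2 loses for the third time since the coin started. Say it is action 1; the other case is symmetric, because we never use the tally $(1,1)$. At most four earlier steps have a loss on either action. With probability at least $8^{-4}$, action 1 is played in all of them, so the tally at $t^*$ is $(2,0)$. If $t^*$ does not exist, the same event ensures that nothing is returned.

If $\ell_{t^*}(2)=0$, apply the claim from $(2,0)$, where $r\ge1$. If $\ell_{t^*}(2)=1$, playing 2 returns odd parity. Playing 1, which has probability $1/8$, leads to $(3,0)$. From there $Z_r$ is odd with probability at least $c'$, also when $r=0$, and the coin then returns even parity or nothing with probability at least $1/2$. In every case each bit is avoided with probability bounded below by an absolute constant. ∎

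## C SUBLINEAR REGRET

Constants in $O(\cdot)$ in this appendix may depend on $m$.

**Proposition 1.** *There is an absolute $\beta>0$ such that, for $m\ge3$ and large $T$, Algorithm 1 can be run by Lemma 1 with $P=(\ln T)^{O(1)}$ a power of two. For every loss sequence and action $j$, it satisfies*
$$\mathbb E\max_{t\le T}\sum_{r\le t}\big(\ell_r(A_r)-\ell_r(j)\big)=O\big(T/(\ln T)^\beta\big).$$

**Proof.** *Parameters.* Put $K=\lfloor(\ln T)^\beta\rfloor$. Let $d,d'$ be least such that, with $J=2^d$,
$$(1-c)^d\le K^{-2},\qquad(1-c)^{d'}\le(JK^3)^{-1}.$$
By Lemma 2 and successive conditioning, these bound the probability of drawing any given $z$ or $k$, respectively. Put
$$D=JK^3,\qquad N=JDK.$$
All of $J,2^{d'},D,N$ are at most $K^C$ for an absolute $C$. Take $\beta=1/(2C)$.

The program has $K^{O(1)}$ states, and both $B$ and the number of exits per state are $O(\ln T)$. Taking $B,Q$ to be powers of two gives $P=(\ln T)^{O(1)}$, whatever the values $W_k$.

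Call an anchor miss in a listening step *regular*, and every other miss *overhead*. Line 1, and each epoch with its transfers, has at most
$$M=(2m+1)P(N+d+d')$$
overhead misses. Put $G=DMK$ and define
$$\Lambda_k=G^k,\qquad W_k=MKG^k,\qquad U_k=DW_k=G^{k+1},\qquad H_k=KNW_k.$$
Since $\ln G=O(\ln\ln T)$ and $k<\sqrt{\ln T}$, we have $H_k\le T$ for large $T$. We omit the subscript once $k$ is drawn.

*Step 1: ticks count regular misses.* In any initial part of an epoch, let $x_b$ be the number of regular misses on $b$. We claim
$$|W\cdot(\text{ticks on }b)-x_b|\le5W.\tag{1}$$
Just before each regular miss on $b$, the bit $u_b$ agrees with $\lfloor L_b/W\rfloor$ modulo 2. A tick occurs only when they disagree, and it restores agreement. Between successive such moments, $L_b$ grows by at most $M+1\le W$. So the floor changes at most once, and the number of ticks equals the number of changes.

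Between the first and last such moments, the number of changes is within 2 of $x_b/W$. There are at most two ticks before the first and one after the last. If $x_b=0$ there are at most two in all. This proves (1).

Consequently an epoch has at most $(N+5m)W+M\le2NW$ misses. The whole run has at most $T/W+2m$ ticks, and at most $mT/W$ probes in expectation. Given $k$, the expected number of epochs is therefore $O(T/(NW))$.

*Step 2: discarding epochs with long stalls.* Partition the steps greedily into *sweeps*, each ending as soon as every action has lost in it. The last may be incomplete. This partition depends only on the loss sequence. By Lemma 1, applied to its first two transfers, a completed epoch contains a miss on every action. Hence at most one epoch starts in each sweep.

A sweep of length $\lambda$ is *long* at scale $k$ if $\lambda>\Lambda_k$, and it then has *weight* $\min(\lambda,U_k)$. Let $\Phi_k$ be the total weight of the long sweeps. For a fixed sweep, the scales with $U_k\le\lambda$ contribute at most $2\lambda$. At most one scale has $\Lambda_k<\lambda<U_k$, because $U_k=\Lambda_{k+1}$. Therefore
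$$\sum_k\Phi_k\le3T.$$

The *window* of an epoch consists of the $H$ steps from its start, truncated at $T$. The epoch is *spoiled* if the long sweeps meeting its window have total weight at least $U$. This is determined when it starts.

Greedily select disjoint windows of spoiled epochs, so that every spoiled epoch starts in a selected window. A sweep meets at most two selected windows: one starting before it and one starting inside it. So at most $2\Phi_k/U$ windows are selected. The spoiled epochs thus have at most
$$(2\Phi_k/U)(H+2NW)\le4JK^2\Phi_k$$
misses. Each $k$ has probability at most $(JK^3)^{-1}$, so their expected number of misses is at most $12T/K$.

*Step 3: accuracy in an unspoiled epoch.* Condition on the past at its first step $t_0$, and consider only steps in both the epoch and its window. Put $C_b(t)=\sum_{t_0\le r<t}\ell_r(b)$.

Call a step *blind* if it is not a listening step. Fewer than $U$ steps lie in long sweeps. To count the other blind steps, note that the epoch has at most $N+1$ maximal runs of blind steps. A sweep containing a blind step either contains the start of such a run or begins with a blind step.

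In a blind step some action has probability at least $1/2$, and the distribution stays fixed until the next miss. So a complete sweep that begins with a blind step contains an overhead miss with conditional probability at least $1/2$. The expected number of these sweeps is at most $2M$. Allowing for the incomplete sweep, the expected number of blind steps outside long sweeps is at most
$$(2M+N+2)\Lambda\le3M\Lambda=3W/K.$$
Except with probability $3/K$, there are thus at most $2U$ blind steps in all.

At a listening step $r$, let $\xi_r$ be $W$ if $b$ misses as a non-anchor, 1 if it misses as the anchor, and 0 otherwise. Its conditional mean is within $m/W$ of $\ell_r(b)$, and its conditional variance is at most $W$. By Doob's inequality, all centred partial sums have absolute value at most $U$, except with probability $WH/U^2=1/K$. The total bias is at most $mH/W=mKN\le mW$.

At a listening step, (1) shows that $Wn_b$ is within $5W$ of the sum of the preceding $\xi_r$. Also $(m+5)W\le U$. Hence, except with probability $(m+3)/K$,
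$$|Wn_b-C_b(t)|\le4U\quad\text{for all }b\text{ and all listening steps }t.\tag{2}$$

*Step 4: regret in an unspoiled epoch.* Put $V_b(t)=C_b(t)+20bzU$. Call step $t$ *tied* if two of these values differ by at most $8U$. For a fixed step and pair of actions, at most one value of $z$ causes a tie. The expected number of tied steps is therefore at most $m^2H/K^2=m^2NW/K$.

Under (2), the anchor has $V$-value within $8U$ of the minimum. At an untied listening step it is thus the minimiser, with margin greater than 1, and $\min_bV_b$ increases by the anchor's loss. This minimum is non-negative, never decreases, and is at most $C_j(t)+20mJU$. Since $JU=NW/K$, the number of misses of the epoch before step $t$ is at most
$$C_j(t)+20mNW/K+\#\{\text{tied steps}\}+M.$$

Let $\rho\ge0$ be the largest excess of misses over the loss of $j$, taken over initial parts of the epoch within its window. We always have $\rho\le2NW$, so the bound above and the failure probability of (2) give $\mathbb E\rho=O(NW/K)$.

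*Step 5: summation.* An epoch that outlasts its window has at most $2NW=2H/K$ misses, which is at most $2/K$ times its length. At every $t\le T$, the regret against $j$ is therefore at most
$$M+(\text{misses in spoiled epochs})+2T/K+\sum_{\text{unspoiled epochs}}\rho.$$
Steps 1, 2 and 4 bound the expectation by $O(T/K)$. ∎

**Proof of Theorem 3.** Let stage $i$ consist of the steps with $2^i\le|L|<2^{i+1}$. Put $T_i=\lceil2^ii^{\beta/2}\rceil$, and let $P_i=i^{O(1)}$ be the period from Proposition 1 for horizon $T_i$. For large $i$, we have $mP_i<2^i$ and $P_i$ divides $2^i$. In the finitely many earlier stages, play action 1.

While $|L|<2^i+mP_i$, play the first action whose count is not divisible by $P_i$, or action 1 if there is none. Making all counts divisible takes fewer than $mP_i$ misses, and their number is a multiple of $P_i$. The remaining misses form whole cycles of action 1. So all counts are divisible by $P_i$ when $|L|=2^i+mP_i$. For the rest of the stage use the rule of Proposition 1. This defines one function of $L$.

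Fix $T$ and the best action $j$, and extend the losses by zeros after $T$. If a stage lasts at most $T_i$ steps, its regret is at most $mP_i$ plus the maximum in Proposition 1. Conditional on the past, that bound has expectation $O(2^ii^{-\beta/2})$. If the stage lasts longer, its at most $2^i$ misses are at most $i^{-\beta/2}$ times its length.

Stages with $2^i\le\sqrt T$ have at most $2\sqrt T$ misses in all, and stages with $2^i>T$ do not occur. Summing over the rest gives $O(T/(\ln T)^{\beta/2})$. Take $\alpha=\beta/2$. ∎

## D STATIONARY ENVIRONMENTS

**Proof of Theorem 4.** Run a knockout tournament of $m-1$ races. A state records the champion $a$ and challenger $b$, and its anchor is any third action. Play $a$ and $b$ with equal probability until one has missed $n$ times. That action is eliminated. Then play the other until it has missed $n-1$ times.

The only exits are $(n,n-1)$ and $(n-1,n)$, with the eliminated action as exit action. After the last race, enter a state that plays the champion forever as its anchor. Lemma 1 applies with $B=n+1$ and $Q=3m^2$. There are thus $O(m^4n)$ misses before the final state.

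Until a race involving the best action is decided, each miss independently falls on that action with probability at most $1/2-\Delta/4$. It is eliminated only if it receives at least $n$ of $2n-1$ such independent outcomes. By Hoeffding's inequality this has probability at most $e^{-n\Delta^2/8}$. A union bound over the races, with a cost of at most $T$ for a wrong champion, completes the proof. ∎
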